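# One Scalar per Agent or Linearly Many: Limits of State-Wise Safety and Stability Certificates for Delayed Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for safe and stable multi-agent reinforcement learning rely on certificates that agents evaluate from their own states and a few exchanged scalars. Separable certificates are known to be conservative, and one may hope that a few more learned messages will help. We show that they eventually stop helping in discrete-time networks with a long delay $n$. Messages may be interactive and are only required to be continuous. For a specification independent of $n$, either one scalar per agent suffices for every $n$, or every certificate needs $\Omega(n)$ scalars. For safety, with continuous dynamics, a convex product initial set, convex disturbances and an open violation set, the first case holds exactly when propagating product sets proves safety. For memoryless input-to-state stability certificates, with compact convex state spaces, additive disturbances and a continuous supply rate, it holds exactly when a sum-separable certificate exists. We also obtain sharp counts for two linear agents coupled by one scalar in each direction. The cost of a Lyapunov function jumps from $2$ scalars to exactly $n+1$ at the small-gain threshold. Above that threshold, the best state bound certifiable with $k\ge3$ scalars and a clock is $\exp(\Theta(\lceil n/k\rceil))$, although the true bound is constant.

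## 1 Introduction

Barrier and Lyapunov certificates turn requirements on whole trajectories into inequalities on single transitions, which can then be imposed during reinforcement learning. In a multi-agent system, evaluating a general certificate requires the joint state. Scalable methods therefore assemble certificates from local pieces (Zhang et al., 2023; Zhou et al., 2026).

MAS³AC (Anonymous, n.d.) is a recent example. Its global barrier is a minimum of per-agent barriers, and its input-to-state stability (ISS) certificate is a maximum of local value functions. Remark 1 of that paper observes that an agent needs only its own state and a handful of scalars from the others, and proposes this as a basis for training with little communication. The underlying conditions are sufficient rather than necessary. The natural way to weaken them is to learn more messages, exchange them over several rounds, and combine them with a more expressive network.

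We determine how far this improvement can go for networks whose dynamics act after a delay of $n$ steps. The delay enlarges each agent's state. It changes neither the number of physical signals between agents nor whether the network is safe or stable. Any growth in communication is therefore a cost of certification alone.

**Contributions**: All results concern continuous real-valued messages sent in a fixed order.

- We prove a gap theorem for safety. Assume continuous dynamics, a convex product initial set, a convex disturbance set and an open violation set. Either a minimum of local barriers, allowed to depend on time, works for every $n$, or every barrier certificate needs $\Omega(n)$ scalars. With internal memory, the bound applies to the total of exchanged and remembered scalars (Theorem 1).

- We prove a gap theorem for memoryless stability certificates. Assume compact convex state spaces, additive disturbances and a continuous supply rate independent of $n$. Either a sum of local functions works for every $n$, or every certificate needs $\Omega(n)$ scalars (Theorem 2). For linear networks, we bound the certifiable $\ell_2$ gain explicitly in terms of $k/n$ (Proposition 1).

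- For a family of two linear agents, we find the exact cost of a Lyapunov function below and at the small-gain threshold (Theorem 3). Above it, we find the cost of a time-dependent barrier certificate to within one scalar, even when a bounded continuous policy is designed together with the certificate (Theorem 4).

## 2 Related Work

**Separable certificates**: Sums of local storage functions go back to Willems (1972). For linear networks on acyclic graphs, Jokić & Nakić (2019) relate additive quadratic Lyapunov functions to local dissipativity. Dirr et al. (2015) give stable systems without global separable Lyapunov functions, and Sperl et al. (2025) study when separable control Lyapunov functions exist. For safety, propagation of product sets is the Cartesian abstraction of program verification (Malkis et al., 2006). It is incomplete, and auxiliary shared variables strengthen it (Namjoshi, 2013). Garg et al. (2023) list the effect of decomposition on conservatism as an open question. Finite-step Lyapunov functions (Geiselhart et al., 2015) and dynamic supply rates (Khong et al., 2022) reduce conservatism by using several transitions or internal memory.

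**Necessity of structured conditions**: Diagonally scaled small-gain conditions are necessary for robustness against structured time-varying perturbations (Megretski & Treil, 1993; Shamma, 1994). Our stability result has a similar flavor, with states that the messages cannot distinguish playing the role of the perturbation. Peng & Liu (2026) study the conservatism caused by incomplete reports about the *model*. Here the model is fully known, and only communication about the current *state* is limited.

**Communication with real numbers**: Lower bounds on real-valued messages appear in mechanism design (Mount & Reiter, 1974) and distributed computation (Abelson, 1980; Grigoriev, 2007). We borrow the standard fact that inputs with a common transcript form a product set (Yao, 1979), and the strategy of forcing two inputs to share a transcript. Our topological tools are the Borsuk–Ulam theorem, Dold's theorem and Gromov's waist inequality.

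**Challenges**: Non-existence results for separable certificates exclude particular functional forms, while classical communication bounds concern a prescribed function or outcome. We must exclude every solution of a certificate inequality, under every protocol, without derivatives or Lipschitz constants. To our knowledge, the results below are the first lower bounds of this kind that grow with the state dimension.

## 3 Problem Formulation and Preliminaries

**Delayed networks**: There are $N\ge2$ agents. Agent $i$ produces a signal $z^i_t$ in a nonempty convex set $\mathcal Z^i\subseteq\mathbb R^{m_i}$, and $\mathcal Z=\prod_i\mathcal Z^i$. Under a fixed joint policy, the closed loop with delay $n\ge1$ is

$$z_{t+n}=f(z_t,d_t),\qquad d_t\in\mathcal D. \tag{1}$$

Its state is $x_t=(z_t,\dots,z_{t+n-1})\in\mathcal X=\mathcal Z^n$. We view a state $x$ as an array with columns $x[1],\dots,x[n]$, in which agent $i$ observes the row $x^i$. One step removes the first column and appends a new one. Thus $n$ steps apply $f$ to every column, each with its own disturbance. Norms are Euclidean on vectors and arrays, and $\|A\|$ is the operator norm of a system matrix $A$.

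**Definition 1** *A $k$-scalar protocol, $k\ge1$, consists of speakers $i_1,\dots,i_k$ and continuous real-valued functions $\phi_1,\dots,\phi_k$. Its transcript $\tau=(\tau_1,\dots,\tau_k)$ is given by*

$$\tau_r(x)=\phi_r\big(x^{i_r},\tau_1(x),\dots,\tau_{r-1}(x)\big).$$

*A function $V:\mathcal X\to\mathbb R$ is $k$-scalar if $V=F\circ\tau$ for some such protocol and an arbitrary function $F$.*

Any function of $N$ continuous local values is $N$-scalar. This includes the max-type ISS certificate of MAS³AC when its local value functions are continuous. If the local values also depend continuously on $k$ earlier messages, the result is $(k+N)$-scalar. Every function is $(n\sum_i m_i)$-scalar, so linear growth in $n$ is the largest possible.

**Lemma 1** *Every fiber of $\tau$ is a product of sets of rows. Moreover, suppose the states $x_{(1)},\dots,x_{(N)}$ agree in their first $k-1$ messages. Then their hybrid, which takes row $i$ from $x_{(i)}$, has the same transcript as $x_{(i_k)}$.*

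The proof is in Appendix A.

**Safety and stability**: Let $\mathcal Z_0$ and $\mathcal Z_{vio}$ be disjoint subsets of $\mathcal Z$, consisting of the initial and the violating signals.

**Definition 2** *A barrier certificate is a sequence of functions $H_t:\mathcal X\to\mathbb R$ such that:*

1. *$H_0\ge0$ on $\mathcal Z_0^n$;*
2. *$H_t(x)<0$ whenever a column of $x$ lies in $\mathcal Z_{vio}$;*
3. *$H_t(x)\ge0$ implies $H_{t+1}(x^+)\ge0$ for every successor $x^+$ of $x$ at time $t$.*

*It is $k$-scalar if every $H_t$ is, possibly with different protocols.*

Condition 3 follows from the usual requirement $H(x^+)\ge(1-\epsilon)H(x)$ with $\epsilon\in(0,1)$. Allowing dependence on time only strengthens our lower bounds.

For stability, disturbances are additive: $f(z,d)=f_0(z)+d$, and any $d$ that keeps the new signal in $\mathcal Z$ is allowed.

**Definition 3** *A storage function for a supply rate $s:\mathcal Z\times\mathcal Z\to\mathbb R$ is a function $V:\mathcal X\to\mathbb R$ with*

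$$V(x[2],\dots,x[n],z')-V(x)\le s(x[1],z')\qquad\text{for all }x\in\mathcal X,\ z'\in\mathcal Z. \tag{2}$$

ISS corresponds to the supply rate

$$s(z,z')=-\alpha(\|z\|)+\kappa(\|z'-f_0(z)\|), \tag{3}$$

where $\alpha,\kappa$ are of class $\mathcal K$, that is, continuous, strictly increasing and zero at zero. We impose no sign or regularity condition on $V$.

If $v$ is a storage function for $n=1$, then $\sum_jv(x[j])$ is one for every $n$. Likewise, (1) is safe for one delay exactly when it is safe for all delays.

**Problem 1 (Communication cost of certification)** *For fixed dynamics and a fixed specification, find the least $k$, as a function of $n$, for which a $k$-scalar barrier certificate or storage function exists.*

## 4 Methodology

### 4.1 State-wise safety via product sets

The simplest compositional analysis forgets all dependence between agents after each application of $f$. It propagates the product sets

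$$B_0=\mathcal Z_0,\qquad B_{l+1}=\prod_{i=1}^N f^i(B_l\times\mathcal D), \tag{4}$$

where $f^i$ is the component of $f$ belonging to agent $i$. For long delays, this analysis already proves everything that sublinear communication can prove.

**Theorem 1** *Let $f:\mathcal Z\times\mathcal D\to\mathcal Z$ be continuous, with $\mathcal D$ a nonempty convex subset of a Euclidean space. Let $\mathcal Z_0=\prod_i\mathcal Z_0^i$ be nonempty and convex, and let $\mathcal Z_{vio}$ be open in $\mathcal Z$.*

*(a) If no $B_l$ meets $\mathcal Z_{vio}$, then for every $n$ there is an $N$-scalar barrier certificate $H_t(x)=\min_iH^i_t(x^i)$. If also $B_0\subseteq B_1$, it can be chosen independent of $t$.*

*(b) If $B_T$ meets $\mathcal Z_{vio}$ for some $T\ge1$, then for every $n$, every $k$-scalar barrier certificate has*

$$k\ge\frac{n}{2TN^T}.$$

The proof is in Appendix B.2. A violating point of $B_T$ is produced by a tree of transitions and hybrids. A certificate must follow the transitions, but it may reject a hybrid of states with different transcripts. We place the tree in one column and use the remaining columns to make the transcripts agree at all its nodes simultaneously.

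**Remark 1** *An agent could stream its entries slowly and let the others store them. This only moves the cost into memory. Suppose the certificate and its messages may read a shared vector $\xi_t\in\mathbb R^{k'}$, with messages jointly continuous in all arguments. Let $\xi_0$ be a continuous function of $x_0$, and $\xi_{t+1}$ a continuous function of $(x_t,\xi_t,d_t)$. Then (b) holds with $k+k'$ in place of $k$ (Appendix B.3).*

### 4.2 State-wise stability via sum-separable storage functions

For stability, the role of (4) is played by the inequality

$$\sum_{i=1}^N\big[v^i(z'^i)-v^i(z^i)\big]\le s(z,z')\qquad\text{for all }z,z'\in\mathcal Z. \tag{5}$$

**Theorem 2** *Let every $\mathcal Z^i$ be compact and convex, and let $s$ be continuous and independent of $n$.*

*(a) If (5) has a continuous solution, then for every $n$ the function $V(x)=\sum_i\sum_jv^i(x^i[j])$ is an $N$-scalar storage function.*

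*(b) Otherwise there is $c>0$, independent of $n$, such that every $k$-scalar storage function has $k\ge cn$.*

The proof, with an explicit $c$, is in Appendix C.3. For the supply rate (3), case (a) gives a positive definite certificate whenever $0\in\mathcal Z$ and all undisturbed trajectories stay in $\mathcal Z$ and converge to $0$. Indeed, normalize $v^i(0)=0$ and sum (5) along a long undisturbed trajectory followed by a jump to $0$. In the limit, $\sum_iv^i(z^i)\ge\alpha(\|z\|)$.

The main step in the proof is that a single fiber of a protocol lies near every coupling of the agents' distributions.

**Lemma 2** *Let $\psi^i:\mathbb R^{q_i}\to\mathcal Z^i$ be continuous. For $G=(G^1,\dots,G^N)$ with $G^i\in\mathbb R^{q_i\times n}$, let $\Psi(G)\in\mathcal X$ be obtained by applying $\psi^i$ to each column of $G^i$. For every $k$-scalar protocol with $k\le n$, there is a nonempty closed set $L$ on which $\tau\circ\Psi$ is constant and such that*

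$$\mathbb E\operatorname{dist}(G,L)^2\le k$$

*whenever each $G^i$ is a standard Gaussian matrix, regardless of the dependence among $G^1,\dots,G^N$.*

The proof is in Appendix C.1. For linear networks, the lemma gives a bound that does not depend on the number of agents.

**Proposition 1** *Let $\mathcal Z^i=\mathbb R^{m_i}$, $f_0(z)=Az$, and $s_\gamma(z,z')=\gamma^2\|z'-Az\|^2-\|z\|^2$ for $\gamma>0$. Let $\gamma_*\in(0,\infty]$ be the infimum of the gains $\gamma$ for which (5) has a solution in quadratic forms. If $s_\gamma$ has a $k$-scalar storage function, then*

$$\gamma\ \ge\ \frac{1-\sqrt{k/n}}{1/\gamma_*+(1+\|A\|)\sqrt{k/n}}.$$

*In particular, if $A$ is Schur stable but has no block-diagonal $P\succ0$ with $A^\top PA\prec P$, then $\gamma\ge(\sqrt{n/k}-1)/(1+\|A\|)$.*

The proof is in Appendix C.4. Every gain above $\gamma_*$ is certified with $N$ scalars. So, as $n\to\infty$, neural certificates with $o(n)$ messages certify no better gain than a block-diagonal linear matrix inequality.

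## 5 Examples

We answer three questions for an explicit family. **Q1**: How abruptly does the cost of stability rise when the small-gain condition fails? **Q2**: How much safety does each scalar buy, and can a better policy avoid the cost? **Q3**: How large must local observations be?

**Setup**: Two agents with real signals follow

$$z^i_{t+n}=\frac\lambda2\big(z^1_t-z^2_t\big)+u^i_t,\qquad i=1,2,\quad\lambda>0. \tag{6}$$

With $u=0$, the two rows agree after $n$ steps and vanish after $2n$ steps. The largest absolute entry never exceeds $\max(1,\lambda)$ times its initial value. For $\lambda<2$, each agent alone is ISS with respect to the other's signal, with gain $\lambda/(2-\lambda)$. The small-gain condition is therefore $\lambda<1$.

**Main results**: For **Q1**, call $V$ a Lyapunov function if $V(x_{t+1})<V(x_t)$ whenever $x_t\ne0$. The lower bounds in (a) and (b) use nothing else, and the upper bounds use positive definite quadratic forms.

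**Theorem 3** *Consider (6) with $u=0$ and any $n\ge1$.*

*(a) For $\lambda<1$, the least $k$ admitting a $k$-scalar Lyapunov function is $2$.*

*(b) For $\lambda=1$, it is $n+1$.*

*(c) For $\lambda>1$, it is $n+1$ among functions that are nondecreasing along rays from the origin.*

*(d) For $\lambda\ge1$ and fixed $\alpha,\kappa\in\mathcal K$, every $k$-scalar storage function for (3) has $k\ge cn$, where $c>0$ depends only on $\lambda,\alpha,\kappa$.*

The proof is in Appendix D.1. At the threshold, no protocol improves on having one agent send its entire state and the other announce the value.

For **Q2**, let $\lambda>1$, $R\ge\lambda$, $\mathcal Z_0=[-1,1]^2$ and $\mathcal Z_{vio}=\mathbb R^2\setminus[-R,R]^2$. The zero policy is safe. For an actuation limit $0\le\eta<\lambda-1$, define

$$a_0=1,\qquad a_{l+1}=\lambda a_l-\eta,\qquad T=\max\{l:a_l\le R\}.$$

The sequence $a_l$ increases to infinity and $a_1\le R$, so $1\le T<\infty$.

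**Theorem 4** *In this setting, let $k_*$ be the least $k$ for which some continuous policies $u_t=\pi_t(x_t)\in[-\eta,\eta]^2$ make (6) admit a $k$-scalar barrier certificate. The policies may use the full joint state at no cost. Then*

$$\lceil n/T\rceil+1\ \le\ k_*\ \le\ \lceil n/T\rceil+2.$$

The proof is in Appendix D.2. For $\eta=0$ and $k\ge3$, the smallest certifiable $R$ therefore lies between $\lambda^{\lceil n/(k-1)\rceil}$ and $\lambda^{\lceil n/(k-2)\rceil}$. With $\lambda=1.5$ and $n=100$, the signals never exceed $1.5$, yet five scalars cannot certify any bound below $25{,}000$.

**Neighbor size**: For **Q3**, regard each of the $2n$ entries as a separate agent, adjacent to those it reads or is read by in one step of (6) with $u=0$. This graph has degree at most three. Each row has at most $2\rho$ entries within distance $\rho$ of the other row.

A sum, minimum or maximum of continuous functions of radius-$\rho$ neighborhoods is then $(4\rho+2)$-scalar: each row sends those entries, and then each sends its partial aggregate. At $\lambda=1$, Theorem 3 shows that such a Lyapunov function needs $\rho\ge(n-1)/4$, which is linear in the number of agents.

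## 6 Conclusion and Limitations

Under the assumptions of Theorems 1 and 2, delayed networks have no communication regime between one scalar per agent and a constant fraction of the state. This supports the message budget suggested by MAS³AC, since a sublinear increase certifies no additional fixed specification at long delays. It also shows that such methods cannot be complete, even for two linear agents with scalar coupling.

Several limitations remain. First, the results concern delayed networks and make no claim about particular benchmarks. Second, some regularity of messages is necessary, because one discontinuous real number can encode a whole state. Third, we treat internal memory only for safety. Fourth, the constant in Theorem 1 may be far from optimal, although Theorem 4 shows that it cannot exceed order $1/T$ in general. Finally, for $\lambda>1$, we do not know whether cheap Lyapunov functions exist that are neither monotone along rays nor of delay-independent gain.

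## References

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

Anonymous. MAS³AC: A learning framework for general multi-agent safe and stable control with state-wise guarantees. Manuscript, n.d.

G. Barker, A. Berman, and R. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra*, 5, 1978.

G. Dirr, H. Ito, A. Rantzer, and B. Rüffer. Separable Lyapunov functions for monotone systems: Constructions and limitations. *Discrete Contin. Dyn. Syst. B*, 20, 2015.

A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.*, 19, 1983.

K. Garg, S. Zhang, O. So, C. Dawson, and C. Fan. Learning safe control for multi-robot systems: Methods, verification, and open challenges. arXiv:2311.13714, 2023.

R. Geiselhart, M. Lazar, and F. Wirth. A relaxed small-gain theorem for interconnected discrete-time systems. *IEEE Trans. Automat. Control*, 60, 2015.

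D. Grigoriev. Probabilistic communication complexity over the reals. arXiv:0710.2732, 2007.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

A. Jokić and I. Nakić. On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854, 2019.

S. Z. Khong, C. Chen, and A. Lanzon. Feedback stability analysis via dissipativity with dynamic supply rates. arXiv:2209.08322, 2022.

B. Klartag. Convex geometry and waist inequalities. arXiv:1608.04121, 2016.

A. Malkis, A. Podelski, and A. Rybalchenko. Thread-modular verification is Cartesian abstract interpretation. *ICTAC*, 2006.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3, 1993.

K. Mount and S. Reiter. The informational size of message spaces. *J. Econom. Theory*, 8, 1974.

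K. Namjoshi. Model checking in bits and pieces. arXiv:1309.5151, 2013.

X. Peng and F. Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.

J. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 39, 1994.

M. Sperl, J. Mysliwitz, and L. Grüne. On the existence and neural network representation of separable control Lyapunov functions. *Automatica*, 182, 2025.

J. Willems. Dissipative dynamical systems, part I: General theory. *Arch. Ration. Mech. Anal.*, 45, 1972.

A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.

S. Zhang, Y. Xiu, G. Qu, and C. Fan. Compositional neural certificates for networked dynamical systems. arXiv:2303.14564, 2023.

J. Zhou, H. Wu, and K. Yang. Neural cooperative reach-while-avoid certificates for interconnected systems. arXiv:2601.20324, 2026.

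## A Cited Results and Proof for Lemma 1

**Borsuk–Ulam theorem** (Matoušek, 2003, Chapter 2). A continuous map $S^{n-1}\to\mathbb R^m$ with $m\le n-1$ takes equal values at some antipodal pair.

**Dold's theorem** (Dold, 1983; Matoušek, 2003, Section 6.2). Let $p$ be prime, and let $E,E'$ be free $\mathbb Z_p$-complexes. If $E$ is $r$-connected and $\dim E'\le r$, there is no continuous equivariant map $E\to E'$. We also use that the $n$-fold join $\mathbb Z_p^{*n}$ is an $(n-2)$-connected free $\mathbb Z_p$-complex.

**Gaussian waist inequality** (Gromov, 2003; Klartag, 2016, Theorem 1.1). For $1\le k\le m$, every continuous map $\mathbb R^m\to\mathbb R^k$ has a nonempty fiber $L$ with

$$\Pr(\operatorname{dist}(G,L)\le r)\ge\Pr(\|\Gamma\|\le r)\qquad\text{for all }r>0,$$

where $G$ and $\Gamma$ are standard Gaussian in $\mathbb R^m$ and $\mathbb R^k$.

**Proof for Lemma 1.** By induction on $r$, we have $\tau(x)=c$ if and only if $\phi_r(x^{i_r},c_1,\dots,c_{r-1})=c_r$ for all $r$. Each of these conditions involves a single row, so the fiber is a product. The same argument applied to the first $k-1$ messages shows that the hybrid shares them. Its last message is determined by those messages and by row $i_k$, which comes from $x_{(i_k)}$. ∎

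## B Appendix for State-Wise Safety

### B.1 An orbit on which all messages agree

For a prime $p$, let $E$ be the set of arrays $w=(w_{j,h})\in[0,1]^{\{1,\dots,n\}\times\mathbb Z_p}$ such that the largest entry is $1$ and, for each $j$, at most one $w_{j,h}$ is nonzero. Let $\mathbb Z_p$ act by $(g\cdot w)_{j,h}=w_{j,h-g}$.

We say that $j$ has *label* $h$ in $w$ if $w_{j,h}=1$. It then has label $h+g$ in $g\cdot w$. The following is a standard consequence of Dold's theorem.

**Lemma 3** *If $m\ge1$ and $(p-1)m\le n-1$, every continuous map $\Theta:E\to\mathbb R^m$ is constant on some orbit.*

**Proof.** Dividing by the sum of the entries identifies $E$ equivariantly with $\mathbb Z_p^{*n}$. Let $W=\{(v_g)\in(\mathbb R^m)^{\mathbb Z_p}:\sum_gv_g=0\}$, with the action by cyclic shifts. Since $p$ is prime, this action is free on the unit sphere of $W$. That sphere has dimension $(p-1)m-1\le n-2$.

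The map

$$w\mapsto\Big(\Theta(g\cdot w)-\frac1p\sum_h\Theta(h\cdot w)\Big)_{g\in\mathbb Z_p}\in W$$

is equivariant. If it had no zero, normalizing it would contradict Dold's theorem. ∎

### B.2 Proof for Theorem 1

**Part (a).** Write $B_l=\prod_iB^i_l$ and set

$$H^i_t(x^i)=-\max_{j}\operatorname{dist}\big(x^i[j],\,B^i_{\lfloor(t+j-1)/n\rfloor}\big).$$

These functions are continuous. Their minimum is nonnegative exactly when each column lies in the closure, relative to $\mathcal Z$, of its assigned set $B_l$.

Condition 1 of Definition 2 is immediate. Condition 2 holds because $\mathcal Z_{vio}$ is open. For condition 3, shifted columns keep their assigned sets. If the removed column was assigned $B_l$, the new one is assigned $B_{l+1}$, and continuity gives $f(\overline{B_l}\times\mathcal D)\subseteq\overline{B_{l+1}}$.

If $B_0\subseteq B_1$, the sets $B_l$ increase by induction. Their union is then a product set that $f$ maps into itself and that misses $\mathcal Z_{vio}$. We may use it in place of every $B_l$.

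**Part (b).** By Bertrand's postulate, choose a prime $p$ with $N^T\le p\le2N^T$. It suffices to derive a contradiction from $(p-1)Tk\le n-1$.

*Step 1: a tree leading to a violation.* For $0\le l\le T$, let $I_l$ be the set of multiples of $N^l$ in $[0,N^T)$, viewed as a subset of $\mathbb Z_p$. For $l<T$, the map $(g,i)\mapsto g+(i-1)N^l$ is a bijection from $I_{l+1}\times\{1,\dots,N\}$ to $I_l$.

Pick $y_{T,0}\in B_T\cap\mathcal Z_{vio}$. Descending in $l$ and using (4), choose $y_{l,g'}\in B_l$ and $e_{l,g'}\in\mathcal D$ for $g'\in I_l$ such that

$$y^i_{l+1,g}=f^i(y_{l,g'},e_{l,g'})\qquad\text{whenever }g\in I_{l+1},\ g'=g+(i-1)N^l. \tag{7}$$

For the remaining indices in $\mathbb Z_p$, choose $y_{0,g}\in\mathcal Z_0$ and $e_{l,g}\in\mathcal D$ arbitrarily.

*Step 2: a continuous family of trees.* For a family $(c_h)_{h\in\mathbb Z_p}$ in a convex set, put

$$c\langle w,j\rangle=c_0+\sum_hw_{j,h}(c_h-c_0).$$

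This lies in the same convex set, is continuous in $w$, and equals $c_h$ when $j$ has label $h$. Define continuous maps $Y_l,P_{l+1}:E\to\mathcal X$ by

$$\begin{aligned}
Y_0(w)[j]&=y_{0,\cdot}\langle w,j\rangle,\\
P_{l+1}(w)[j]&=f\big(Y_l(w)[j],\,e_{l,\cdot}\langle w,j\rangle\big),\\
Y^i_{l+1}(w)&=P^i_{l+1}\big(((i-1)N^l)\cdot w\big).
\end{aligned}$$

Thus $P_{l+1}(w)$ is reachable from $Y_l(w)$ in $n$ steps, and $Y_{l+1}(w)$ is a hybrid of values of $P_{l+1}$ on the orbit of $w$.

We claim that

$$Y_l(w)[j]=y_{l,g}\quad\text{whenever } j\text{ has label }g\in I_l\text{ in }w. \tag{8}$$

This is clear for $l=0$. If $j$ has label $g\in I_{l+1}$ in $w$, then it has label $g'=g+(i-1)N^l\in I_l$ in $((i-1)N^l)\cdot w$. By induction and (7), $Y^i_{l+1}(w)[j]=f^i(y_{l,g'},e_{l,g'})=y^i_{l+1,g}$. This proves (8).

*Step 3: the certificate accepts a violation.* Let $\tau^{(l)}$ be the transcript used for $H_{nl}$. By Lemma 3, the map

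$$\Theta(w)=\big(\tau^{(l)}(P_l(w))\big)_{l=1}^T\in\mathbb R^{Tk}$$

is constant on some orbit $O$. We show by induction that $H_{nl}(Y_l(w))\ge0$ for all $w\in O$.

For $l=0$ this is condition 1. If it holds for some $l<T$, condition 3 gives $H_{n(l+1)}(P_{l+1}(w))\ge0$ on $O$. These states share one transcript. By Lemma 1, the hybrid $Y_{l+1}(w)$ has that transcript too, and hence the same certificate value.

Every point of $E$ has a labeled index, so some $w\in O$ has an index $j$ with label $0$. By (8), $Y_T(w)[j]=y_{T,0}\in\mathcal Z_{vio}$. This contradicts condition 2. ∎

### B.3 Proof for Remark 1

Now $H_t(x,\xi)$ is a function of $\xi$ and the transcript. Definition 2 is imposed on pairs $(x,\xi)$, with condition 1 required for the initial pairs $(x_0,\xi_0)$.

Attach to $Y_0(w)$ its initial memory. Attach to $P_{l+1}(w)$ the memory produced by the $n$ steps from $Y_l(w)$, and attach this same memory to $Y_{l+1}(w)$. All of these are continuous in $w$.

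Append the memories of $P_1,\dots,P_T$ to $\Theta$, which then has $T(k+k')$ coordinates. On the orbit $O$, the memory at each level is constant. Lemma 1 therefore applies to the protocol with that memory fixed, and Step 3 is unchanged. ∎

## C Appendix for State-Wise Stability

Appending the columns of $x'$ one at a time and summing (2) gives

$$V(x')-V(x)\le\sum_{j=1}^ns(x[j],x'[j])\qquad\text{for all }x,x'\in\mathcal X. \tag{9}$$

### C.1 Proof for Lemma 2

Let $L$ be the fiber of $\tau\circ\Psi$ given by the waist inequality. It is closed by continuity. When the blocks $G^i$ are independent, integrating the tail bound gives $\mathbb E\operatorname{dist}(G,L)^2\le\mathbb E\|\Gamma\|^2=k$.

Since $\Psi$ acts on each block separately, Lemma 1 shows that $L=\prod_iL^i$. Therefore

$$\operatorname{dist}(G,L)^2=\sum_i\operatorname{dist}(G^i,L^i)^2.$$

The expectation of the right side depends only on the individual laws of the $G^i$. ∎

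### C.2 An obstruction to separability

The next lemma is routine linear programming duality, with the regularization familiar from optimal transport. We include it for completeness.

**Lemma 4** *Under the assumptions of Theorem 2, suppose (5) has no continuous solution. Then there is a finitely supported random pair $(z,z')\in\mathcal Z^2$ such that $z^i$ and $z'^i$ have the same law for each $i$, and $\mathbb E\,s(z,z')<0$.*

**Proof.** Suppose no such pair exists. Let $M=\max|s|$ and fix $o\in\mathcal Z$.

For every finite product set $Q\subseteq\mathcal Z$ containing $o$, Farkas' lemma gives a solution of (5) on $Q\times Q$. Normalize it by $v^i(o^i)=0$. Applying (5) in both directions between $o$ and a point that differs from it only in component $i$ gives $|v^i|\le M$.

Hence, in the compact space $\prod_i[-M,M]^{\mathcal Z^i}$, the tuples satisfying (5) on $Q\times Q$ form a nonempty closed set. These sets have the finite intersection property, so (5) has a bounded solution on all of $\mathcal Z$.

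Fix $i$ and define

$$\tilde v(a)=\inf\Big\{s(z,z')+\sum_hv^h(z^h)-\sum_{h\ne i}v^h(z'^h)\ :\ z,z'\in\mathcal Z,\ z'^i=a\Big\}.$$

By (5), $\tilde v\ge v^i$. The function $\tilde v$ is bounded, and it is continuous because $s$ is uniformly continuous. Moreover,

$$\tilde v(z'^i)+\sum_{h\ne i}v^h(z'^h)\le s(z,z')+\sum_hv^h(z^h)\le s(z,z')+\tilde v(z^i)+\sum_{h\ne i}v^h(z^h).$$

So we may replace $v^i$ by $\tilde v$. Doing this for each $i$ in turn gives a continuous solution, a contradiction. ∎

### C.3 Proof for Theorem 2

In part (a), the left side of (2) equals the left side of (5) with $z=x[1]$. Each agent announces $\sum_jv^i(x^i[j])$.

For part (b), take the pair from Lemma 4. Let $\mathbb E\,s(z,z')=-\delta$ and $M=\max|s|$, and let $q$ bound the number of values taken by each $z^i$. We prove the claim with

$$c=\frac{\delta^3}{2048\,M^3N^2q^2}.$$

Since $c<1$, we may assume $k\le n$. Put $\varepsilon=\delta/(16MNq)$.

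*Step 1: Gaussian coordinates.* For each $i$, partition $\mathbb R$ into intervals $J^i_a$, one for each value $a$ of $z^i$, with standard Gaussian measure $\Pr(z^i=a)$. Consider the step function equal to $a$ on $J^i_a$, and let $\psi^i(u)$ be its average over $[u-\varepsilon,u+\varepsilon]$. Then $\psi^i$ is continuous, and it takes values in $\mathcal Z^i$ by convexity. If $u\in J^i_a$ is more than $2\varepsilon$ from every breakpoint and $|\hat u-u|\le\varepsilon$, then $\psi^i(\hat u)=a$. Let $L$ be given by Lemma 2 for these maps.

*Step 2: two states in one fiber.* Draw independent copies $(z_j,z'_j)$ of the pair for $j=1,\dots,n$. Given them, independently draw $G^i_j$ and $G'^i_j$ from the standard Gaussian law conditioned on $J^i_{z^i_j}$ and on $J^i_{z'^i_j}$, respectively. Because $z^i$ and $z'^i$ have the same law, every row of $G$ and of $G'$ is standard Gaussian in $\mathbb R^n$. Thus $D=\operatorname{dist}(G,L)$ and $D'=\operatorname{dist}(G',L)$ satisfy $\mathbb ED^2\le k$ and $\mathbb ED'^2\le k$.

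For each outcome, choose points $\hat G,\hat G'\in L$ nearest to $G,G'$. The states $x=\Psi(\hat G)$ and $x'=\Psi(\hat G')$ share a transcript, so $V(x)=V(x')$.

*Step 3: few columns change.* Let $K$ count the entries of $G$ and $G'$ within $2\varepsilon$ of a breakpoint of their row. The Gaussian density is below $1/2$, so $\mathbb EK\le4Nq\varepsilon n$. At most $(D^2+D'^2)/\varepsilon^2$ entries move by more than $\varepsilon$ in passing to $\hat G,\hat G'$.

Every column containing no entry of either kind has $(x[j],x'[j])=(z_j,z'_j)$. Hence (9) gives

$$0\le\sum_js(z_j,z'_j)+2M\Big(K+\frac{D^2+D'^2}{\varepsilon^2}\Big).$$

The right side does not depend on the choice of nearest points. Taking expectations,

$$\delta n\le8MNq\varepsilon n+\frac{4Mk}{\varepsilon^2}=\frac{\delta n}2+\frac{4Mk}{\varepsilon^2}.$$

Therefore $k\ge\delta\varepsilon^2n/(8M)=cn$. ∎

### C.4 Proof for Proposition 1

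Setting $z'=z$ in (5) shows that $\gamma_*\ge1/(1+\|A\|)>0$. The claim is trivial for $k\ge n$, so let $k<n$ and fix $0<\gamma_0<\gamma_*$.

We first use the usual semidefinite alternative, as in Barker et al. (1978). Let $\mathcal L$ be the space of matrices $\operatorname{diag}(-P,P)$ with $P$ symmetric and block-diagonal. It meets the positive semidefinite cone $\mathcal C$ only at $0$, so $\mathcal L+\mathcal C$ is closed. The matrix $S$ of the quadratic form $s_{\gamma_0}$ lies outside this sum. Separation gives $\Sigma\succeq0$, orthogonal to $\mathcal L$, with $\operatorname{tr}(\Sigma S)<0$.

Let $(z,z')$ be centered Gaussian with covariance $\Sigma$. Orthogonality to $\mathcal L$ says that $z^i$ and $z'^i$ have a common covariance $\Sigma_i$. After rescaling,

$$\mathbb E\|z\|^2=1,\qquad\mathbb E\|z'-Az\|^2<\gamma_0^{-2}.$$

Apply Lemma 2 with $\psi^i(u)=\Sigma_i^{1/2}u$. The map $\Psi$ is $1$-Lipschitz because $\operatorname{tr}\Sigma_i\le1$.

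Let the columns of $(X,X')$ be $n$ independent copies of $(z,z')$. We can write $X=\Psi(G)$ and $X'=\Psi(G')$ with all blocks standard Gaussian: apply the pseudoinverse of $\Sigma_i^{1/2}$ and add independent standard Gaussian noise in its kernel.

Define $D,D',x,x'$ as in Step 2 of Appendix C.3. Then $\|x-X\|\le D$ and $\|x'-X'\|\le D'$, while (9) gives $\|x\|\le\gamma\|x'-Ax\|$. Hence

$$\|X\|\le D+\gamma\big(\|X'-AX\|+D'+\|A\|D\big).$$

Taking $L^2$ norms yields

$$\sqrt n\le\sqrt k+\gamma\big(\sqrt n/\gamma_0+(1+\|A\|)\sqrt k\big).$$

Letting $\gamma_0\uparrow\gamma_*$ proves the first claim.

If $\gamma_*<\infty$, setting $z'=Az$ in (5) gives a block-diagonal $P$ with $A^\top PA-P\preceq-I$. For Schur stable $A$ this forces $P\succ0$. The hypothesis of the second claim therefore implies $\gamma_*=\infty$. ∎

## D Appendix for the Examples

We write a state as the pair of its rows.

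### D.1 Proof for Theorem 3

Here $f_0(z)=\frac\lambda2(z^1-z^2)(1,1)$, and $\|f_0(z)\|\le\lambda\|z\|$.

**Part (a).** Choose $\theta>1$ with $\theta^n\lambda^2\le1$. The function $V(x)=\sum_j\theta^j\|x[j]\|^2$ is $2$-scalar and satisfies $V(x^+)\le V(x)/\theta$.

A $1$-scalar function depends on only one row. Requiring that row to be unchanged by one step imposes $n$ linear equations on $2n$ unknowns. At a nonzero solution, the function does not decrease.

**Parts (b) and (c).** Since $x_{2n}=0$, the quadratic form $V(x_0)=\sum_{t=0}^{2n-1}\|x_t\|^2$ decreases by $\|x_0\|^2$ in one step. It is $(n+1)$-scalar: agent 1 sends its row, and agent 2 announces the value.

Conversely, let $V$ be a $k$-scalar Lyapunov function with $k\le n$. By the Borsuk–Ulam theorem, there is $w\in S^{n-1}$ such that $(w,w)$ and $(-w,-w)$ agree in their first $k-1$ messages. By Lemma 1, the hybrids $(w,-w)$ and $(-w,w)$ have the transcripts of these two states, in one order or the other. Hence

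$$V(w,-w)+V(-w,w)=V(w,w)+V(-w,-w).$$

In $n$ steps, through nonzero states, the hybrids reach $\lambda(w,w)$ and $\lambda(-w,-w)$. Therefore

$$V(\lambda w,\lambda w)+V(-\lambda w,-\lambda w)<V(w,w)+V(-w,-w).$$

This is impossible if $\lambda=1$. It is also impossible if $\lambda>1$ and $V$ is nondecreasing along rays.

**Part (d).** Choose $\varphi$ with $\sin\varphi=1/\lambda$, and let $\theta$ be uniform on $[0,2\pi]$. Put

$$z=\big(\cos(\theta-\varphi),\cos(\theta+\varphi)\big),\qquad z'=f_0(z)=(\sin\theta,\sin\theta).$$

All four coordinates have the same law, and $\mathbb E\,s(z,z')=-\mathbb E\,\alpha(\|z\|)<0$. Taking expectations in (5) shows that it has no continuous solution on $[-1,1]^2$. Apply Theorem 2(b) to the restriction of the storage function to signals in this square. ∎

### D.2 Proof for Theorem 4

**Lower bound.** Fix the policies and a $k$-scalar certificate, and suppose $T(k-1)\le n-1$. For $w$ on the boundary of $[-1,1]^n$, set

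$$P_0(w)=(w,w),\qquad Y_l(w)=\big(P^1_l(w),P^2_l(-w)\big).$$

Let $P_{l+1}(w)$ be the state reached at time $n(l+1)$ from the state $Y_l(w)$ at time $nl$. These maps are continuous.

If $w_j=1$, both entries of $P_l(w)[j]$ are at least $a_l$, and both entries of $P_l(-w)[j]$ are at most $-a_l$. This follows by induction from (6), because $\frac\lambda2(2a_l)-\eta=a_{l+1}$.

The boundary of the cube is homeomorphic to $S^{n-1}$ by an odd map. The Borsuk–Ulam theorem therefore gives one $w$ such that, for every $l=1,\dots,T$, the states $P_l(w)$ and $P_l(-w)$ agree in the first $k-1$ messages used for $H_{nl}$. By Lemma 1, each of $Y_l(\pm w)$ then has the transcript of one of $P_l(\pm w)$.

The states $Y_0(\pm w)$ are initial. By induction and condition 3, $H_{nl}(Y_l(\pm w))\ge0$ for all $l\le T$. Hence $H_{n(T+1)}(P_{T+1}(\pm w))\ge0$.

Some coordinate of $w$ or $-w$ equals $1$, so one of these states has an entry at least $a_{T+1}>R$. This contradicts condition 2. Thus $T(k-1)\ge n$.

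**Upper bound.** Let $y=\frac\lambda2(z^1_t-z^2_t)$, and let both agents apply $u=-\max(-\eta,\min(\eta,y))$. Write

$$Q_l=[-a_l,a_l]^2,\qquad\Delta_l=\{z\in Q_l:z^1=z^2\}.$$

The closed loop maps $Q_l$ into $\Delta_{l+1}$, and it maps every $\Delta_l$ to $\{0\}$. So it suffices to check equality once for each residue class of times modulo $n$, and the classes can take turns.

Put $b=\lceil n/T\rceil$. For a time $\nu=ln+r$ with $0\le r<n$, let $\beta=\lfloor r/b\rfloor+1\in\{1,\dots,T\}$ and define

$$C_\nu=\begin{cases}Q_l,&l<\beta,\\ \Delta_l,&l=\beta,\\ \{0\},&l>\beta.\end{cases}$$

Then $C_\nu=\mathcal Z_0$ for $\nu<n$. Every $C_\nu$ lies in $Q_T\subseteq[-R,R]^2$, and the closed loop maps $C_\nu$ into $C_{\nu+n}$. Consequently, any sequence $H_t$ that is nonnegative exactly on $\prod_{j=1}^nC_{t+j-1}$ is a barrier certificate.

The times with $l=\beta$ form runs, one for each value of $\beta$ that occurs. Run $\beta$ lies in the interval $[\beta n+(\beta-1)b,\ \beta n+\beta b-1]$. Distinct runs are more than $n$ apart, so a state contains at most $b$ columns that require an equality check.

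Agent 1 sends its entries in those columns, padding with zeros to $b$ messages. It then sends the largest distance of any of its entries from the corresponding coordinate projection of $C_{t+j-1}$. Agent 2 announces the maximum of this number, its own largest such distance, and the absolute differences in the checked columns. Let $H_t$ be the negative of this announcement. The protocol is continuous and uses $b+2$ scalars. ∎
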